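\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Ent}{H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}[1]{\langle #1\rangle}

\title{Monotonicity in Cram\'er's Theorem for Log-Concave Sums\\
and Ahle's Conjecture on Poisson Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that $\Pr[\bar X_n\in K]^{1/n}$ is non-decreasing in $n$ when $\bar X_n$ is the
average of $n$ i.i.d.\ log-concave random vectors and $K$ is closed and convex.
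For log-concave integer variables, such as Binomial or Poisson variables, the same holds for
log-linearly interpolated tail probabilities.
For non-negative variables with log-concave tails, the norms $\|\bar X_n\|_{pn}$ increase to
the moment-generating function bound.
For arbitrary non-negative variables these norms can drop, but only by the sharp factor
$(e\log 2)/2\approx0.942$.
Finally, we settle Ahle's conjecture comparing Poisson moments with Bell numbers.
Two of its three inequalities are true.
The third is false, and we find the shift of the index that repairs it, up to an additive constant.
\end{abstract}

\section{Introduction}

Toss a fair coin $n$ times, and take the $n$th root of the probability that at least half of the
tosses are heads.
For $n=1,2,3,4$ the results are $0.500$, $0.866$, $0.794$ and $0.911$.
Is the dip at $n=3$ caused only by rounding?

The same question can be asked in every large deviation problem.
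Let $X_1,X_2,\dots$ be independent copies of $X$, with partial sums $S_n$, averages
$\bar X_n=S_n/n$ and moment-generating function $M(t)=\E[e^{tX}]$.
Cram\'er's theorem \citep[see][]{cerf} says that for every real $X$ and every $x$,
\begin{equation}\label{eq:cramer}
   \Pr[\bar X_n\ge x]^{1/n}\longrightarrow\inf_{t\ge0}M(t)e^{-tx}.
\end{equation}
We show that the convergence is monotone, from $n=1$ onwards, whenever $X$ is log-concave.
Monotonicity holds in any dimension, for any closed convex target set, and also for the probability
that the whole walk stays in a closed convex cone.
For log-concave integer variables, rounding is the only obstruction.
If the tail is interpolated geometrically between integers, the coin gives $0.707$, $0.866$,
$0.871$, $0.911$, and the sequence never decreases.

We came to the question through raw moments.
Write $\|X\|_k=\E[X^k]^{1/k}$ for $X\ge0$ and real $k>0$, and let $N_\mu$ be Poisson with mean $\mu$.
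\citet[Conjecture~1]{ahle} conjectured that, with $p=k/\mu$,
\begin{equation}\label{eq:conj}
   \|N_1\|_p\le\|N_\mu/\mu\|_k\le\|N_1\|_{p+1}\quad\text{if }\mu\ge1,
   \qquad
   \|N_\mu/\mu\|_k\le\|N_1\|_p\quad\text{if }\mu\le1.
\end{equation}
Here $\E[N_1^p]$ is the Bell number $B_p$, and $\E[N_\mu^k]$ is the Bell polynomial $B(k,\mu)$, both
extended to real orders.
The first and last inequalities suggest that the norm of an average increases when its order is kept
proportional to the number of terms.
We prove this for non-negative variables with log-concave tails, for Poisson variables of real mean
$\mu\ge1/2$, and, up to the best possible factor $(e\log2)/2$, for all non-negative i.i.d.\ variables.
The first and last inequalities of \cref{eq:conj} follow.
The middle one is false: as $p\to\infty$, the order $p+1$ must be replaced by
$p+\frac12\log\log p+O(1)$.

\subsection{Related work}

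The classical way to compare sample sizes is to cut the sample into independent blocks.
For convex $K$ this shows that $\Pr[\bar X_n\in K]$ is supermultiplicative in $n$, which is the basis
of the approach of \citet{bz} to Cram\'er's theorem.
In the same way, \citet[Theorem~2]{ahle} uses the AM--GM inequality to get
\begin{equation}\label{eq:amgm}
   \|\bar X_n\|_{pn}\ge\big\|(X_1\cdots X_n)^{1/n}\big\|_{pn}=\|X\|_p
\end{equation}
for Poisson variables, and his argument applies to any $X\ge0$.
This proves the first inequality of \cref{eq:conj} for integer $\mu$.
Such arguments compare $n$ with its multiples.
They cannot give monotonicity, since they also apply to the coin.

A second approach is to estimate each term separately.
The expansions of \citet{br} are precise, but only once $n$ is large in terms of the distribution.
The moment estimates of \citet{latala} hold for all $n$, but they determine norms only up to a
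constant factor.

Some other monotonicity theorems for averages are known.
\citet{proschan} showed that $\Pr[|\bar X_n|\le x]$ increases with $n$ for symmetric log-concave $X$.
Moments of a \emph{fixed} order $k\ge1$ are log-convex in $n$ by a recent theorem of \citet{gmr}.
The closest analogue of our result is the theorem of \citet{abbn} that entropy increases along the
central limit theorem, where again the comparison of $n$ with its multiples was classical.
We follow them in leaving out one summand at a time, and we follow \citet{mb} in allowing more general
families of subsets.

Our tool in the continuous case is the reverse Brascamp--Lieb inequality of \citet{barthe} for
coordinate subspaces, which \citet{liak} used to bound the volume of a convex body by its sections.
We include its short derivation, and claim only the application as new.
On the integers we need a version for many functions of the discrete Pr\'ekopa--Leindler inequality of
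\citet{kl}.
We prove it with the quantile coupling that \citet{grst} used for two functions, and we iterate it with
an adaptive rounding like that of \citet{hks}.

\section{Monotonicity}

A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace of $\R^d$,
possibly a point.
Sets $A_1,\dots,A_J\subseteq[n]=\{1,\dots,n\}$ with weights $\beta_j>0$ form a
\emph{fractional partition} if $\sum_{j:\,i\in A_j}\beta_j=1$ for every $i\in[n]$.
We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent log-concave random vectors in $\R^d$.
Let $\mathcal U$ be a non-empty family of tuples $(u_1,\dots,u_n)$ of upper semicontinuous concave
functions $\R^d\to[-\infty,\infty)$, and put
\[
   Z(A)=\E\Big[\exp\Big(\inf_{u\in\mathcal U}\sum_{i\in A}u_i(X_i)\Big)\Big].
\]
Then for every fractional partition,
\[
   Z([n])\ge\prod_j Z(A_j)^{\beta_j}.
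\]
\end{theorem}

Different choices of $\mathcal U$ give different monotone sequences.

\begin{corollary}\label{cor:vectors}
Let $X_1,X_2,\dots$ be i.i.d.\ log-concave random vectors in $\R^d$.
The following are non-decreasing in $n\ge1$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\Pr[\bar X_n\in K]^{1/n}$, for any closed convex set $K$;
\item $\E[f(\bar X_n)^n]^{1/n}$, for any upper semicontinuous log-concave $f:\R^d\to[0,\infty)$;
\item $\Pr[\sum_{i\le n}c(X_i)\le0\text{ for all }c\in\mathcal C]^{1/n}$, for any non-empty family
      $\mathcal C$ of convex functions $\R^d\to\R$;
\item $\Pr[S_1,\dots,S_n\in C]^{1/n}$, for any closed convex cone $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply \Cref{thm:main} to $n+1$ vectors, with $A_j=[n+1]\setminus\{j\}$ and $\beta_j=1/n$.
For (b), take the tuples $(\ell,\dots,\ell)$ with $\ell\ge\log f$ affine.
Since $\log f$ is the infimum of these functions, $Z(A_j)=\E[f(\bar X_n)^n]$ and
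$Z([n+1])=\E[f(\bar X_{n+1})^{n+1}]$.
Part (a) is the case $f=1_K$.
For (c), take $(-tc,\dots,-tc)$ with $t>0$ and $c\in\mathcal C$.
For (d), take $(\ell,\dots,\ell,0,\dots,0)$ with any number of zeros, where $\ell$ is linear and
non-negative on $C$.
In the last two cases the infimum is $0$ on the corresponding event and $-\infty$ off it.
\end{proof}

Part (c) concerns the empirical measure, as in Sanov's theorem.
It covers, for example, the event that $\frac1n\sum_{i\le n}X_iX_i^{\mathsf T}$ lies below a given matrix
in the semidefinite order.
In one dimension, log-concavity of the tail is enough.

\begin{corollary}\label{cor:tails}
Let $X$ be a real random variable such that $x\mapsto\Pr[X\ge x]$ is log-concave on $\R$.
Then the sequence in \cref{eq:cramer} is non-decreasing.
If also $X\ge0$, then for every $p>0$,
\begin{equation}\label{eq:limit}
   \|X\|_p\le\|\bar X_2\|_{2p}\le\|\bar X_3\|_{3p}\le\cdots
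   \quad\text{and}\quad
   \lim_{n\to\infty}\|\bar X_n\|_{pn}=\inf_{t>0}\frac{p}{et}\,M(t)^{1/p}.
\end{equation}
\end{corollary}
\begin{proof}
The set $\{(y,x):\Pr[X\ge x]\ge e^{-y}\}$ is closed and convex.
It is therefore the hypograph of an upper semicontinuous concave function $T:\R\to[-\infty,\infty)$.
If $Y$ is standard exponential, then $T(Y)$ is distributed as $X$.
Now argue as in \Cref{cor:vectors} with exponential variables and constant tuples $(u,\dots,u)$.
For tails take $u=t(T-x)$ with $t>0$, and for moments take $u=p(\log a+T/a-1)$ with $a>0$.

To find the limit we only use that $X\ge0$ and that $M(t)<\infty$ for some $t>0$.
We may assume $\Pr[X>0]>0$.
As in \citet{ahle}, the inequality $z^k\le e^{tz}(k/(et))^k$ with $z=S_n$ and $k=pn$ shows that the
infimum is an upper bound for every $n$.
The function $\log M(t)-p\log t$ is convex and lower semicontinuous, and tends to infinity at both ends
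of $(0,\infty)$, so it has a minimiser $t_*$.
Then $x=p/t_*$ is a subgradient of $\log M$ at $t_*$, and the infimum in \cref{eq:cramer} equals
$M(t_*)e^{-p}$.
Hence $\|\bar X_n\|_{pn}\ge x\Pr[\bar X_n\ge x]^{1/(pn)}\to\frac{p}{et_*}M(t_*)^{1/p}$.
\end{proof}

Thus the AM--GM lower bound and the moment-generating function upper bound are the two ends of one
monotone sequence.

\subsection{The proof}

We use the Pr\'ekopa--Leindler inequality \citep[see][]{gardner} in the following form.
It comes from the usual one by multiplying every function by the density of $X$.

\begin{lemma}[Pr\'ekopa--Leindler]\label{lem:pl}
Let $X$ be log-concave, and let $\beta_j>0$ be finitely many weights with sum $1$.
If bounded Borel functions $g_j,h\ge0$ satisfy
$h(\sum_j\beta_jy_j)\ge\prod_jg_j(y_j)^{\beta_j}$ for all $y_j$, then
$\E[h(X)]\ge\prod_j\E[g_j(X)]^{\beta_j}$.
\end{lemma}

The idea is to build one sample indexed by $[n]$ from unrelated samples indexed by the sets $A_j$,
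by averaging in each position.

\begin{proof}[Proof of \Cref{thm:main}]
Write $g_A(y)=\exp(\inf_u\sum_{i\in A}u_i(y_i))$.
This function is upper semicontinuous, and so Borel.
Given any points $y^j\in(\R^d)^{A_j}$, define $x_i=\sum_{j:\,i\in A_j}\beta_jy^j_i$.
For each $u\in\mathcal U$, concavity gives
\[
   \sum_{i=1}^nu_i(x_i)
   \ge\sum_j\beta_j\sum_{i\in A_j}u_i(y_i^j)
   \ge\sum_j\beta_j\log g_{A_j}(y^j).
\]
Fix $c>0$, and put $g_j=\min\{g_{A_j},c\}$ and $h=\min\{g_{[n]},c^{\sum_j\beta_j}\}$.
Taking the infimum over $u$, we get
\begin{equation}\label{eq:star}
   h(x)\ge\prod_jg_j(y^j)^{\beta_j}
   \quad\text{whenever}\quad
   x_i=\sum_{j:\,i\in A_j}\beta_jy_i^j\text{ for all }i.
\end{equation}

Hold all variables with $i<n$ fixed.
The functions $g_j$ with $n\notin A_j$ are then constants, and the weights of the others sum to $1$.
By \Cref{lem:pl}, \cref{eq:star} remains true for the functions obtained by integrating out position $n$
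against the law of $X_n$.
Repeating this for positions $n-1,\dots,1$ gives $\E[h]\ge\prod_j\E[g_j]^{\beta_j}$.
The theorem follows by monotone convergence as $c\to\infty$.
\end{proof}

Among vectors with a continuous density, \Cref{thm:main} characterises log-concavity.
To see this, let $X_2=X_3=0$, let $K,L$ be compact and convex, and take all tuples $(\ell,b,-b)$ with
$\ell$ affine and $b$ constant, such that $\ell+b\ge0$ on $K$ and $\ell-b\ge0$ on $L$.
With weight $1/2$ on each pair, the conclusion of the theorem implies
$\Pr[X_1\in(K+L)/2]^2\ge\Pr[X_1\in K]\Pr[X_1\in L]$.
Taking small balls shows that the density of $X_1$ is log-concave.

\subsection{Integer variables}

For $g:\Z\to[0,\infty)$, let $g^\circ$ be the extension to $\R$ given by
$g^\circ(a+\theta)=g(a)^{1-\theta}g(a+1)^\theta$ for $a\in\Z$ and $0<\theta<1$.
The sequence $g$ is \emph{log-concave} if $g^\circ$ is.
Examples include the Binomial, Poisson, geometric and hypergeometric mass functions.

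\begin{theorem}\label{thm:lattice}
Let $X$ be integer-valued with a log-concave mass function.
Let $g_n(a)=\Pr[S_n\ge a]$, or let $g_n(a)=\Pr[S_n=a]$, for $a\in\Z$.
In either case $g_n^\circ(nx)^{1/n}$ is non-decreasing in $n\ge1$ for every real $x$.
\end{theorem}

In particular, $\Pr[\bar X_n\ge x]\ge\Pr[\bar X_m\ge x]^{n/m}$ whenever $m\le n$ and $nx$ is an integer.

We can no longer average $n$ points, so we share their sum as evenly as possible among $n$ integers.
Fix $n$ and write $\rd{y}_r=\lfloor(y+r)/n\rfloor$ for $y\in\Z$ and $0\le r<n$.
These $n$ integers sum to $y$ and differ by at most one, so $\prod_rg(\rd y_r)=g^\circ(y/n)^n$.
The case $n=2$ of the next lemma is due to \citet{kl}.

\begin{lemma}\label{lem:dpl}
Let $f_1,\dots,f_n,h_0,\dots,h_{n-1}:\Z\to[0,\infty)$ be summable, and suppose
\[
   \prod_jf_j(y_j)\le\prod_rh_r(\rd{y_1+\dots+y_n}_r)\quad\text{for all }y_1,\dots,y_n\in\Z.
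\]
Then $\prod_j\sum_yf_j(y)\le\prod_r\sum_zh_r(z)$.
\end{lemma}
\begin{proof}
After truncating the $f_j$ and translating all $2n$ functions by the same integer, we may assume that
each $f_j$ is non-zero and supported in $\{0,\dots,L\}$.
Choose $0=t_{j,0}\le\dots\le t_{j,L+1}=1$ with $t_{j,y+1}-t_{j,y}$ proportional to $f_j(y)$.
Let $U$ be uniform on $(0,1)$, and put
\[
   Y_j=\#\{1\le y\le L:t_{j,y}\le U\},\qquad Y=\sum_jY_j,\qquad Z_r=\rd Y_r.
\]
The mass function of $Y_j$ is proportional to $f_j$.

Sort the $nL$ points $t_{j,y}$ with $1\le y\le L$ as $s_1\le\dots\le s_{nL}$.
Set $s_l=0$ for $l\le0$ and $s_l=1$ for $l>nL$.
Then $Y\ge l$ exactly when $U\ge s_l$, so $\Pr[Z_r=z]=s_{l+n}-s_l$ with $l=nz-r$.
Writing $\Ent$ for entropy and $\eta(x)=-x\log x$, we have
\[
   \sum_r\Ent(Z_r)=\sum_{l=1-n}^{nL}\eta(s_{l+n}-s_l),
   \qquad
   \sum_j\Ent(Y_j)=\sum_j\sum_{y=0}^L\eta(t_{j,y+1}-t_{j,y}).
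\]
Both sums run over $n(L+1)$ intervals.
The two collections have the same multiset of left endpoints and the same multiset of right endpoints,
and the first pairs them in increasing order.
If $a<a'\le b'<b$, replacing $[a,b]$ and $[a',b']$ by $[a,b']$ and $[a',b]$ keeps the total length and
brings the two lengths closer together.
This increases the sum, since $\eta$ is strictly concave.
Finitely many such exchanges reach the increasing pairing, and so $\sum_j\Ent(Y_j)\le\sum_r\Ent(Z_r)$.
By the hypothesis and Jensen's inequality,
\begin{align*}
   \sum_j\log\sum_yf_j(y)
   &=\sum_j\big(\E[\log f_j(Y_j)]+\Ent(Y_j)\big)\\
   &\le\sum_r\big(\E[\log h_r(Z_r)]+\Ent(Z_r)\big)
   \le\sum_r\log\sum_zh_r(z).\qedhere
\end{align*}
\end{proof}

When we iterate the lemma, the roundings must be arranged so that their errors do not add up.

\begin{proof}[Proof of \Cref{thm:lattice}]
Let $\rho(y)=\Pr[X=-y]$, so that $g_{i}(a)=\sum_y\rho(y)g_{i-1}(a+y)$, where $S_0=0$.
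For a set $A$, write $g_A=g_{|A|}$.
We claim that for $0\le i\le n+1$ and all integers $a_1,\dots,a_{n+1}$ with sum $a$,
\begin{equation}\label{eq:induct}
   \prod_{j=1}^{n+1}g_{[i]\setminus\{j\}}(a_j)\le\prod_{r=0}^{n-1}g_i(\rd a_r).
\end{equation}
For $i=0$ this holds because $g_0$ is the indicator of $\{a\le0\}$ or of $\{0\}$.

Assume the claim for $i-1$.
For the $n$ indices $j\ne i$, put $f_j(y)=\rho(y)g_{[i-1]\setminus\{j\}}(a_j+y)$.
If the integers $y_j$, $j\ne i$, have sum $y$, then the log-concavity of $\rho$ and the induction
hypothesis give
\[
   g_{i-1}(a_i)\prod_{j\ne i}f_j(y_j)\le\prod_r\rho(\rd y_r)\prod_rg_{i-1}(\rd{a+y}_r).
\]
Let $r'$ be the remainder of $a+r$ modulo $n$.
The map $r\mapsto r'$ is a permutation, and $\rd{a+y}_r=\rd a_r+\rd y_{r'}$.
The right-hand side is therefore $\prod_{r'}h_{r'}(\rd y_{r'})$, where
$h_{r'}(z)=\rho(z)g_{i-1}(\rd a_r+z)$.
The sum of $f_j$ is $g_{[i]\setminus\{j\}}(a_j)$, and the sum of $h_{r'}$ is $g_i(\rd a_r)$.
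So \Cref{lem:dpl}, with the constant $g_{i-1}(a_i)$ absorbed into one $f_j$, gives \cref{eq:induct}.

Taking $i=n+1$ and all $a_j=nx$, we get $g_n(nx)^{n+1}\le g_{n+1}^\circ((n+1)x)^n$ whenever $nx\in\Z$.
Between two consecutive such $x$, the function $\log g_n^\circ(nx)$ is affine or $-\infty$.
The function $\log g_{n+1}^\circ((n+1)x)$ is concave, as convolution preserves log-concave sequences
\citep{kg}.
Hence the inequality extends to all real $x$.
\end{proof}

\subsection{Arbitrary non-negative variables}

Without an assumption on the distribution, the norms in \cref{eq:limit} can decrease.
They never lose as much as six per cent.

\begin{theorem}\label{thm:all}
Let $X_1,X_2,\dots$ be i.i.d.\ and non-negative, and let $p>0$.
Let $m\le n$, and write $n/m=q+\theta$ with $q$ an integer and $0\le\theta<1$.
Then
\[
   \|\bar X_n\|_{pn}
   \ge\frac{q^{1-\theta}(q+1)^\theta}{q+\theta}\,\|\bar X_m\|_{pm}
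   \ge\frac{e\log2}{2}\,\|\bar X_m\|_{pm}.
\]
The first constant is the best one depending only on $m$ and $n$, and the second is the best universal one.
\end{theorem}
\begin{proof}
By monotone convergence, we may assume that the law $P$ of $X$ has finite support.
We may also assume $\Pr[X>0]>0$.
Let $Q$ be the law with density $S_m^{pm}/\E[S_m^{pm}]$ with respect to $P^m$, and let
$D=D(Q\,\|\,P^m)$ be its relative entropy.
Then
\[
   \log\|S_m\|_{pm}=\E_Q[\log S_m]-D/(pm).
\]
Let $Q_\theta$ be the marginal of $Q$ on the first $\theta m$ coordinates.
Since $Q$ is exchangeable, the entropy of a coordinate given the earlier ones is non-increasing along
the sequence.
This gives Han's inequality $\Ent(Q_\theta)\ge\theta\Ent(Q)$, or equivalently
$D(Q_\theta\,\|\,P^{\theta m})\le\theta D$.
So $Q'=Q^q\otimes Q_\theta$ satisfies $D(Q'\,\|\,P^n)\le nD/m$, and by Jensen's inequality
\[
   \log\|S_n\|_{pn}\ge\E_{Q'}[\log S_n]-D/(pm).
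\]

Realise $Q'$ by cutting short the last of $q+1$ independent blocks with law $Q$, and let
$T_1,\dots,T_{q+1}>0$ be the sums of the full blocks.
Then $S_n=T_1+\dots+T_q+VT_{q+1}$ with $V\in[0,1]$.
By exchangeability, $\E[V\mid T_1,\dots,T_{q+1}]=\theta$.
Concavity gives
\[
   \log S_n\ge(1-V)\log(T_1+\dots+T_q)+V\log(T_1+\dots+T_{q+1}).
\]
By AM--GM, $\E[\log(T_1+\dots+T_j)]\ge\log j+\E_Q[\log S_m]$.
Together these show $\|S_n\|_{pn}\ge q^{1-\theta}(q+1)^\theta\|S_m\|_{pm}$, which is the first inequality.
Its constant equals $(1+1/q)^\theta/(1+\theta/q)$, which is smallest at $q=1$, and the minimum of
$2^\theta/(1+\theta)$ over $[0,1]$ is $(e\log2)/2$.

For sharpness, let $c=1+1/q$ and let $X$ be Bernoulli with mean $c^{-pn}$.
As $p\to\infty$ we have $\|S_n\|_{pn}\to\max_{1\le j\le n}jc^{-j}=qc^{-q}$, while
$\|S_m\|_{pm}\ge c^{-q-\theta}$.
So the ratio of these norms tends to $qc^\theta=q^{1-\theta}(q+1)^\theta$.
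Letting $n/m$ approach $1/\log2$ shows that the universal constant is sharp as well.
\end{proof}

\section{Poisson Random Variables}

We return to \cref{eq:conj}.
Put
\[
   F_p(\mu)=\|N_\mu/\mu\|_{p\mu},
   \qquad
   L(p)=\exp\Big(W(p)+\frac1{W(p)}-1-\frac1p\Big),
\]
where the Lambert function $W(p)$ is the positive solution of $we^w=p$.
The number $L(p)$ is the infimum in \cref{eq:limit} for $X=N_1$, attained at $t=W(p)$.

\begin{theorem}\label{thm:poisson}
For every $p>0$, the function $F_p$ is strictly increasing on $[1/2,\infty)$, with limit $L(p)$.
\end{theorem}

Some lower bound on $\mu$ is needed.
If $\mu=\kappa(\log p)/p$ with $\kappa$ fixed and $p\to\infty$, the largest term of the series for
$B(p\mu,\mu)$ gives $F_p(\mu)(\log p)/p\to\max_{j\ge1}(j/\kappa)e^{-j/\kappa}$.
This is larger at $\kappa=1$ than at $\kappa=3/2$.

\begin{corollary}\label{cor:ahle}
For all real $k>0$,
\[
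   B(k,\mu)/\mu^k\ge B_{k/\mu}^{\,\mu}\quad\text{if }\mu\ge1,
   \qquad
   B(k,\mu)/\mu^k\le B_{k/\mu}^{\,\mu}\quad\text{if }0<\mu\le1.
\]
The least $d$ such that $F_p(\mu)\le\|N_1\|_{p+d}$ for all $\mu\ge1$ is
$\frac12\log\log p+O(1)$ as $p\to\infty$.
In particular, for every large enough $p$ the middle inequality of \cref{eq:conj} fails for large $\mu$.
\end{corollary}
\begin{proof}
With $p=k/\mu$, the first inequality is $F_p(\mu)\ge F_p(1)$.
If $\mu\le1$, let $n=\lfloor1/\mu\rfloor$, so that $1/2<n\mu\le1$.
Then \cref{eq:amgm} and \Cref{thm:poisson} give $F_p(\mu)\le F_p(n\mu)\le F_p(1)$.

By the theorem, a shift $d$ works exactly when $\|N_1\|_{p+d}\ge L(p)$.
\citet{mw} proved that $B_n\sim L(n)^n/\sqrt{1+W(n)}$ as the integer $n$ tends to infinity.
Also $(\log L)'(x)=(1-1/W(x)+1/x)/x$.
So for integers $n=p+d$ with $0\le d\le\log\log p$,
\[
   p\log\frac{\|N_1\|_n}{L(p)}=d-\tfrac12\log\log p+o(1).
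\]
The result follows since $\|N_1\|_x$ increases with $x$.
\end{proof}

Ahle had observed numerically that $\|N_1\|_{p+1}<L(p)$ for $p$ above about $40$, and concluded that his
method could not prove the middle inequality.
Since $L(p)$ is the limit of $F_p$, any such $p$ is in fact a counterexample.

\subsection{The proof}

The theorem rests on a bound for the ratio of consecutive moments.

\begin{lemma}\label{lem:ratio}
For all real $k>0$ and $\mu\ge1/2$,
\[
   \frac{B(k+1,\mu)}{B(k,\mu)}\ge\frac{k}{W(k/\mu)}.
\]
\end{lemma}
\begin{proof}
Let $J$ take the values $j\ge1$ with probabilities proportional to $j^k\mu^j/j!$.
Put $w=W(k/\mu)$ and $\lambda=k/w=\mu e^w$.
We must show $\E[J]\ge\lambda$, and we may assume $\lambda>1$.

\medskip\noindent\emph{Case 1: $w\le2$.}
For $x\ge1$ define
\[
   \Psi(x)=\mu\Big(1+\frac1{2x}\Big)^k-x\Big(1-\frac1{2x}\Big)^k .
\]
Shifting the index shows $\sum_{j\ge1}j(j-\frac12)^k\mu^j/j!=\mu\sum_{j\ge0}(j+\frac12)^k\mu^j/j!$.
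Dropping the term $j=0$ gives $\E[\Psi(J)]\le0$.
Let $\eps=1/(2\lambda)=w/(2k)$.
Since $k\log\frac{1+\eps}{1-\eps}\ge w$, we have $\Psi(\lambda)\ge0$.
Moreover $\Psi'(\lambda)<0$.
It is therefore enough to show that $\Psi$ lies above its tangent at $\lambda$.

Differentiating twice, we find that $\Psi''(x)$ has the sign of
\begin{equation}\label{eq:sign}
   \mu\Big(4+\frac{k+1}x\Big)\Big(\frac{2x+1}{2x-1}\Big)^{k-2}-(k-1).
\end{equation}
This is positive if $k\le1$.
If $1<k\le2$, the first term is at least $\frac12(4+\frac2x)\frac{2x-1}{2x+1}=2-\frac1x\ge1$.
So $\Psi$ is convex for $k\le2$, and we are done in that range.

For $k>2$, \cref{eq:sign} decreases in $x$.
Hence $\Psi'$ first increases and then decreases, where either phase may be empty, and its limit is $-1$.
If $\Psi'(\lambda)<-1$, it follows that $\Psi'\le\Psi'(\lambda)$ to the left of $\lambda$ and
$\Psi'\ge\Psi'(\lambda)$ to the right, which gives the tangent bound.
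Using $\Psi(\lambda)\ge0$, we compute
\[
   -\Psi'(\lambda)
   \ge(1-\eps)^k\Big(1+\frac{w/2}{1+\eps}+\frac{w/2}{1-\eps}\Big)
   \ge(1+w)\exp\Big(-\frac w2-\frac{w\eps}{4(1-\eps)}\Big).
\]
So we need
\begin{equation}\label{eq:need}
   \log(1+w)-\frac w2>\frac{w\eps}{4(1-\eps)}.
\end{equation}
The left side is concave, and exceeds $0.19$ at $w=1$ and $0.09$ at $w=2$.
For $w\le1$ it is thus at least $0.19w$, while $\eps\le1/4$ makes the right side at most $w/12$.
For $1\le w\le2$ we use $\eps\le e^{-w}$.
The right side is then at most the convex function $w/(4(e^w-1))$, which is below $0.15$ at $w=1$ and
below $0.08$ at $w=2$.
This proves \cref{eq:need}.

\medskip\noindent\emph{Case 2: $w>2$.}
Here we compare $J$ with a continuous variable.
Put $s=k+5/3$.
From $\lambda\ge e^w/2$ and $w^2\le4e^{w-2}$ we get
\begin{equation}\label{eq:ranges}
   \sqrt\lambda>1.9,\qquad k>7.38,\qquad 9<s<1.23\,\lambda w,\qquad w<1.05\sqrt\lambda.
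\end{equation}
Let $Y$ have the density $G$ proportional to $x^{s-1}\mu^x/\Gamma(x+1)$ on $x>0$.
The standard bound $(\log\Gamma)'(x+1)\le\log x+\frac1{2x}$ gives
\begin{equation}\label{eq:score}
   \frac{G'(x)}{G(x)}\ge\frac1{6x}+\xi(x),\qquad\text{where }\xi(x)=\frac kx-\log\frac x\mu .
\end{equation}
Integrating against $G$ shows $\E[\xi(Y)]\le0$.
As $\xi$ is convex and decreasing with $\xi(\lambda)=0$, we get $\E[Y]\ge\lambda$.

We first show that
\begin{equation}\label{eq:delta}
   \delta:=\sum_{l\ge1}l\,\big|\E[e^{2\pi ilY}]\big|<\frac1{100\lambda}.
\end{equation}
The product formula for $\Gamma$ gives
$\Gamma(x+1)^2/|\Gamma(x+1+iy)|^2=\prod_{j\ge1}(1+y^2/(x+j)^2)\le e^{y^2/x}$.
So the holomorphic extension of $G$ satisfies
$|G((1+i\tau)x)|\le(1+\tau^2)^{(s-1)/2}e^{\tau^2x/2}G(x)$ for $\tau\ge0$.
Since $G$ decays faster than any exponential, we may rotate the Fourier integral to the ray
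$(1+i\tau)\R_+$ and obtain
\[
   \big|\E[e^{2\pi ilY}]\big|\le(1+\tau^2)^{s/2}\,\E[e^{-bY}],\qquad b=2\pi l\tau-\tau^2/2 .
\]
We choose $\tau=2/w$, so that $b\ge(4\pi-1)l/w$ and $b\lambda/s\ge9.4\,l/w^2$.

Compare $G$ with the Gamma density of shape $s$ and the same mean.
Their ratio is log-concave, so $G$ is the larger on an interval and the smaller outside it.
Subtracting from $e^{-bx}$ its secant over this interval shows that $\E[e^{-bY}]$ is at most the Gamma
value $(1+b\E[Y]/s)^{-s}$.
By $\E[Y]\ge\lambda$, Bernoulli's inequality and \cref{eq:ranges},
\[
   \big|\E[e^{2\pi ilY}]\big|
   \le\Big(\frac{w^2+2}{w^2+9.4\,l}\Big)^s
   \le\Big(1+\frac{4.9\,l}{w^2}\Big)^{-s}
   \le\Big(1+\frac{4.9\,l\lambda}{9w}\Big)^{-9}
   \le\Big(1+\frac{l\sqrt\lambda}2\Big)^{-9}.
\]
Each $\lambda(1+l\sqrt\lambda/2)^{-9}$ is decreasing for $\sqrt\lambda\ge1.9$.
Hence $\lambda\delta\le3.61\sum_ll(1+0.95\,l)^{-9}<3.61\cdot0.0027$, which proves \cref{eq:delta}.

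Extended by zero, $G$ is eight times continuously differentiable on $\R$ with rapidly decaying
derivatives.
Poisson summation gives $\sum_jG'(j)\le4\pi\delta$ and $\sum_jG(j)\ge1-2\delta$.
So by \cref{eq:delta},
\begin{equation}\label{eq:small}
   \sum_{j\ge1}G'(j)<\frac1{6\lambda}\sum_{j\ge1}G(j).
\end{equation}
Since $G(j)$ is proportional to $j^{2/3}\Pr[J=j]$, \cref{eq:score,eq:small} imply
\begin{equation}\label{eq:contra}
   \E[J^{2/3}\xi(J)]+\frac16\Big(\E[J^{-1/3}]-\frac{\E[J^{2/3}]}\lambda\Big)<0 .
\end{equation}

Suppose now that $\E[J]<\lambda$.
The bracket in \cref{eq:contra} is then positive, by Jensen's inequality for each of its terms.
For the first expectation we use
\begin{equation}\label{eq:tangent}
   u^{2/3}\xi(\lambda u)=(1-u)\,u^{-1/3}\Big(w+\frac{u\log u}{u-1}\Big)\ge(1+w)(1-u).
\end{equation}
Indeed, for $u>1$ we have $\frac{u\log u}{u-1}\le1+\log u\le1+3(u^{1/3}-1)$, and for $u<1$ we have
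$\frac{u\log u}{u-1}\ge u\ge1+3(u^{1/3}-1)$.
Both bounds remain true when $3$ is replaced by the larger number $1+w$, and this gives \cref{eq:tangent}.
Taking $u=J/\lambda$ shows $\E[J^{2/3}\xi(J)]>0$, which contradicts \cref{eq:contra}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:poisson}]
Let $k=p\mu$, let $Q$ be the law of the variable $J$ above, and let $R=\E[J]$.
Write $P_\mu$ for the Poisson law with mean $\mu$, and $\Phi(k,\mu)=\log(B(k,\mu)/\mu^k)$.
Differentiating the series for $B(k,\mu)$ term by term gives
\[
   k\,\partial_k\Phi-\Phi=D(Q\,\|\,P_\mu),
   \qquad
   \mu\,\partial_\mu\Phi=R-\mu-k .
\]
Since $Q$ has mean $R$, we also have $D(Q\,\|\,P_\mu)=D(Q\,\|\,P_R)+R\log(R/\mu)-R+\mu$.
As $p\log F_p(\mu)=\Phi(p\mu,\mu)/\mu$, it follows that
\[
   p\mu^2\,\frac{d}{d\mu}\log F_p(\mu)=D(Q\,\|\,P_R)+R\log\frac R\mu-k .
\]
The relative entropy is positive because $Q$ has no mass at $0$.
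For $\mu\ge1/2$, \Cref{lem:ratio} gives $R\ge\lambda>\mu$, and so
$R\log(R/\mu)\ge\lambda\log(\lambda/\mu)=k$.
Thus $F_p$ is strictly increasing.
Its limit may be taken along the integers, where it equals $L(p)$ by the second half of the proof of
\Cref{cor:tails}, which did not use log-concavity.
\end{proof}

\begin{thebibliography}{17}

\bibitem[Ahle(2022)]{ahle}
Thomas~D. Ahle.
Sharp and simple bounds for the raw moments of the Binomial and Poisson distributions.
\emph{Statistics \& Probability Letters}, 182:109306, 2022. arXiv:2103.17027.

\bibitem[Artstein et~al.(2004)]{abbn}
Shiri Artstein, Keith Ball, Franck Barthe, and Assaf Naor.
Solution of Shannon's problem on the monotonicity of entropy.
\emph{Journal of the American Mathematical Society}, 17:975--982, 2004.

\bibitem[Bahadur and Ranga~Rao(1960)]{br}
R.~R. Bahadur and R.~Ranga~Rao.
On deviations of the sample mean.
\emph{The Annals of Mathematical Statistics}, 31:1015--1027, 1960.

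\bibitem[Bahadur and Zabell(1979)]{bz}
R.~R. Bahadur and S.~L. Zabell.
Large deviations of the sample mean in general vector spaces.
\emph{The Annals of Probability}, 7:587--621, 1979.

\bibitem[Barthe(1998)]{barthe}
Franck Barthe.
On a reverse form of the Brascamp--Lieb inequality.
\emph{Inventiones Mathematicae}, 134:335--361, 1998.

\bibitem[Cerf and Petit(2011)]{cerf}
Rapha\"el Cerf and Pierre Petit.
A short proof of Cram\'er's theorem in $\R$.
\emph{The American Mathematical Monthly}, 118:925--931, 2011.

\bibitem[Gardner(2002)]{gardner}
Richard~J. Gardner.
The Brunn--Minkowski inequality.
\emph{Bulletin of the American Mathematical Society}, 39:355--405, 2002.

\bibitem[Gon\c{c}alves et~al.(2026)]{gmr}
Felipe Gon\c{c}alves, Jos\'e Madrid, and Antonio~Pedro Ramos.
Convex order, log-convexity and moments of averages of random variables.
arXiv:2608.00813, 2026.

\bibitem[Gozlan et~al.(2019)]{grst}
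Nathael Gozlan, Cyril Roberto, Paul-Marie Samson, and Prasad Tetali.
Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality.
arXiv:1905.04038, 2019.

\bibitem[Halikias et~al.(2019)]{hks}
Diana Halikias, Bo'az Klartag, and Boaz~A. Slomka.
Discrete variants of Brunn--Minkowski type inequalities.
arXiv:1911.04392, 2019.

\bibitem[Keilson and Gerber(1971)]{kg}
Julian Keilson and Hans Gerber.
Some results for discrete unimodality.
\emph{Journal of the American Statistical Association}, 66:386--389, 1971.

\bibitem[Klartag and Lehec(2019)]{kl}
Bo'az Klartag and Joseph Lehec.
Poisson processes and a log-concave Bernstein theorem.
\emph{Studia Mathematica}, 247:85--107, 2019.

\bibitem[Lata{\l}a(1997)]{latala}
Rafa{\l} Lata{\l}a.
Estimation of moments of sums of independent real random variables.
\emph{The Annals of Probability}, 25:1502--1513, 1997.

\bibitem[Liakopoulos(2019)]{liak}
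Dimitris-Marios Liakopoulos.
Reverse Brascamp--Lieb inequality and the dual Bollob\'as--Thomason inequality.
\emph{Archiv der Mathematik}, 112:293--304, 2019.

\bibitem[Madiman and Barron(2007)]{mb}
Mokshay Madiman and Andrew Barron.
Generalized entropy power inequalities and monotonicity properties of information.
\emph{IEEE Transactions on Information Theory}, 53:2317--2329, 2007.

\bibitem[Moser and Wyman(1955)]{mw}
Leo Moser and Max Wyman.
An asymptotic formula for the Bell numbers.
\emph{Transactions of the Royal Society of Canada, Section III}, 49:49--54, 1955.

\bibitem[Proschan(1965)]{proschan}
Frank Proschan.
Peakedness of distributions of convex combinations.
\emph{The Annals of Mathematical Statistics}, 36:1703--1706, 1965.

\end{thebibliography}

\end{document}
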